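# What a Prior Direction Is Worth: Minimax Transfer Regret for Adversarial Linear Contextual Bandits with Rotation-Invariant Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Zheng recently bounded the regret of an adversarial linear contextual bandit whose $k$ arms are drawn i.i.d. in each round and whose mean loss direction is known to accuracy $\varepsilon$ from earlier tasks. They gave no lower bound. We determine the minimax regret of this problem up to universal constants, for every rotation-invariant context distribution and all $d,k,n\ge2$ and $\varepsilon$. When the mean $r$ and the median of the best arm's value are comparable, it is
$$r\sqrt{dn\,\log\bigl(1+\min\{\varepsilon^2/q,\ \varepsilon^4n/d\}\bigr)},$$
where $q$ is the mean relative gap between the two best arms. The gap appears because it equals, up to constants, the information that greedy play collects for free. For Gaussian arms and long horizons the rate is $\sqrt{dn\log k\,\log(1+\varepsilon^2\log k)}$, which becomes $\sqrt{dn\log k\log\log k}$ without a prior. On the circle, Meta-LinEXP3 is already optimal at long horizons when $k\varepsilon\ge2$.

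**Keywords:** Meta-learning, adversarial linear contextual bandits, minimax lower bounds, action gaps, free exploration

## 1 Introduction

In an adversarial linear contextual bandit (ALCB), a learner repeatedly picks one of $k$ random vectors and observes its inner product with a hidden loss vector. The best fixed policy depends only on the direction of the total loss vector. A prediction of that direction is therefore the natural thing to transfer between tasks.

Meta-LinEXP3, due to Li, Xu and Zheng [1], turns such a prediction into a softmax prior. Its analysis bounds regret through the prediction error and the distribution of the gap between the two best arms. It does not show whether the dependence on the error, on the gap or on $k$ is necessary.

We settle all three questions for rotation-invariant context distributions. This class contains the centered, whitened forms of the Gaussian example and the synthetic benchmark of [1]. For every member, the expected actions available to the learner form a Euclidean ball. The members differ only in scale and in how much the learner can observe at a given cost.

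**Contributions.**

1. We determine the trade-off between cost and information for every such distribution. The information available at zero cost has the order of the mean relative gap (Theorem 5.1).
2. We prove a lower bound for all learners and give an algorithm that matches it up to a universal constant (Theorems 5.2–5.4).
3. We obtain the asymptotic per-task regret when no prior is supplied and the tasks only obey a lower bound on their pairwise cosines (Corollary 5.5).
4. We evaluate the formula for Gaussians and spheres. For Gaussians, the complexity $\varepsilon^2\log k$ suggested by [1] is replaced by $\log(1+\varepsilon^2\log k)$. On the circle with $k\varepsilon\ge2$, the long-horizon bound of [1] cannot be improved.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 give the algorithm and the theorems, Section 6 treats the examples, and Section 7 concludes. The proofs are in Appendix A.

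## 2 Related Work

**Adversarial Linear Contextual Bandits.** Efficient algorithms exist for known [2] and unknown [3,4] context distributions, and Kato and Ito [6] obtain faster stochastic rates under a margin condition. Representing a policy by its expected action, as we do, is standard [4,5]. Our algorithm builds on mirror descent for the Euclidean ball by Bubeck, Cesa-Bianchi and Kakade [7], whose regret is $O(\sqrt{dn\log n})$. We change its regularizer and estimator to use the information in greedy rounds.

**Priors and Free Exploration.** Random contexts can make greedy play sufficient in stochastic problems [15,16]. Cutkosky et al. [17] study an initial hint in stochastic linear bandits. Khodak et al. give upper bounds for meta-learning adversarial bandits [18] and a lower bound under full information [19]. The closest work is [1]. We know of no published lower bound for its model that depends on the accuracy of the prior.

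**Lower-Bound Techniques.** Placing noise along the direction the learner wants to play is an idea of Shamir [8]. Zhang, Hadiji and Combes [9] prove local stochastic lower bounds on ellipsoids. Bounding Fisher information by regret inside the van Trees inequality [11] follows Keskin and Zeevi [10]. Nested stages that add a logarithm appear in [12,13], and He and Zhang [14] report a $\sqrt{n\log n}$ rate of Gao and Gao for one-dimensional adversarial convex bandits. Our main new ingredient is Theorem 5.1, which determines how many stages a random action set allows.

## 3 Preliminaries

### 3.1 Notation

Throughout, $d,k,n\ge2$ and $D=d-1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Given a unit vector $u$, we split $b=b^\parallel+b^\perp$ into its components along and orthogonal to $u$. We write $z_+=\max\{z,0\}$.

### 3.2 The ALCB Problem with a Prior Direction

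The context distribution $\mathcal D$ on $\mathbb R^d$ is known and invariant under orthogonal maps. It has a finite first moment and no atom at $0$.

A task is a sequence $\theta_1,\dots,\theta_n$ with $\|\theta_t\|\le1$, fixed before play. In round $t$ the learner uses its history to choose a kernel $p_t$. It then sees a fresh set $\mathcal B_t=(b_{t,a})_{a\le k}\sim\mathcal D^k$, draws $A_t\sim p_t(\cdot\mid\mathcal B_t)$, and observes $\ell_t=\langle b_{t,A_t},\theta_t\rangle$. Its regret against fixed policies is
$$\mathrm{Reg}=\sup_\pi\ \mathbb E\sum_{t=1}^n\langle b_{t,A_t}-b_{t,\pi(\mathcal B_t)},\theta_t\rangle .$$

The learner knows a unit vector $h$ and an accuracy $\varepsilon\in(0,2]$. A task is *aligned* if $\sum_t\theta_t$ is a positive multiple of a unit vector $v$ with $\|v-h\|\le\varepsilon$. This is the prior-accuracy condition of [1] with failure probability zero, and $\varepsilon=2$ means that there is no prior. Let $\mathcal R(\varepsilon)$ be the minimax regret over aligned tasks.

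Fix a unit vector $u$ and give arm $a$ the value $y_a=-\langle b_a,u\rangle$. These values have a density, so ties have probability zero. The greedy policy $\pi_u$ picks the largest one. Let $M>M'$ be the two largest values and let $M_0$ be the median of $M$. Since $\mathbb P(M\le0)=2^{-k}$, we have $M_0>0$. Define
$$r=\mathbb EM,\qquad \nu=\frac{M_0}{r},\qquad q=\mathbb E\Bigl[\min\Bigl\{1,\frac{M-M'}{M}\Bigr\}\mathbf 1\{M>0\}\Bigr].\tag{1}$$
These positive numbers do not depend on $u$. The difference $M-M'$ is the gap of [1], so the margin condition of [1] holds for every task considered here.

For a kernel $p$ with selected context $b$, put $x(p)=-\mathbb E_p[b]/r$. Every unit vector $u$ satisfies $\langle x(p),u\rangle\le1$, with equality for $p=\pi_u$. Hence $\|x(p)\|\le1$ and $x(\pi_u)=u$. With $x_t=x(p_t)$,
$$\mathrm{Reg}=r\max_{\|u\|=1}\sum_{t=1}^n\mathbb E\langle u-x_t,\theta_t\rangle .\tag{2}$$

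### 3.3 The Meta-LinEXP3 Guarantees

Suppose $\mathcal D$ is bounded, and let $\Gamma$ be an upper bound on the transfer complexity
$$\mathbb E\Bigl[\mu\langle b_{\pi_v(\mathcal B)},h\rangle+\log\sum_{a}e^{-\mu\langle b_a,h\rangle}\Bigr],$$
where $\mu\ge0$ is the concentration of the prior. Corollary 5.4 of [1] gives
$$\mathrm{Reg}\le2\sqrt{nA\Gamma}\tag{3}$$
for large enough $n$, where $A$ depends on $\mathcal D$. On the unit sphere $A\asymp d$, and $n\gtrsim d\Gamma$ suffices. Theorem 5.7 of [1] allows the choice $\Gamma=(k-1)e^{\mu\Delta\varepsilon}\,\mathbb Ee^{-\mu(M-M')}$, where $\Delta$ is the diameter of the support.

## 4 The Gap-Calibrated Mirror Descent Algorithm

Define the *cost* and the *information* of a kernel $p$ at a unit vector $u$ by
$$c_u(p)=1-\langle x(p),u\rangle,\qquad I_u(p)=\mathbb E_p\,\iota_u(b),\qquad \iota_u(b)=\frac{\|b^\perp\|^2}{D\|b^\parallel\|^2+\|b^\perp\|^2}.$$
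Theorem 5.1 will show that the most information available at cost $c$ has the order of
$$J(c)=\min\{1,\ q+c/\nu\}.$$
This function is concave and nondecreasing, and $J(\lambda c)\le\lambda J(c)$ for $\lambda\ge1$.

### 4.1 Overall Algorithm Structure

The parameters are $\eta>0$ and $\gamma\in[0,\varepsilon^2/4]$. Set
$$\Psi(x)=\int_{1-\|x\|^2}^1\frac{dc}{J(c)},\qquad \mathcal K=\{x:\ \|x\|\le1-\gamma,\ \langle x,h\rangle\ge1-\varepsilon^2\},$$
and let $B_\Psi$ be the Bregman divergence of $\Psi$.

**Algorithm 1.** Start at $x_1=(1-\varepsilon^2)_+h$. In round $t$:

1. Write $x_t=(1-c_t)u_t$ with $\|u_t\|=1$ and $c_t\in[0,1]$. Take $u_t=h$ if $x_t=0$.
2. Play the kernel of Section 4.2 with $(c,u)=(c_t,u_t)$, and form $\hat\theta_t$ by (4).
3. Set $x_{t+1}=\arg\max_{x\in\mathcal K}\{\eta\langle x,\hat\theta_t\rangle-B_\Psi(x,x_t)\}$.

### 4.2 Sampling Kernel

The *probe policy* at $u$ picks arm $1$ on the event
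$$E_*=\{|y_1|\le M_0,\ \max_{a\ge2}y_a\le M_0\},$$
and follows $\pi_u$ otherwise. Let $c_*$ and $I_*$ be its cost and information, and let $I_0=I_u(\pi_u)=I_u(\pi_{-u})$. None of these depends on $u$.

Given $(c,u)$, use the probe policy with probability $\alpha=\frac12\min\{1,c/\nu\}$. Use $\pi_{-u}$ with probability $\beta=(c-\alpha c_*)/2$, and $\pi_u$ otherwise. Theorem 5.1 gives $c_*\le\nu$, so $\alpha,\beta\in[0,\frac12]$. The mixture has cost $\alpha c_*+2\beta=c$ and information $I=\alpha I_*+(1-\alpha)I_0$.

### 4.3 Loss Estimator

From the selected context $b$ and its loss $\ell$, compute
$$\hat\theta=\frac{D\,\ell}{D\|b^\parallel\|^2+\|b^\perp\|^2}\Bigl(\frac{b^\parallel}{1-I}+\frac{b^\perp}{I}\Bigr).\tag{4}$$
The estimate is unchanged when $b$ is rescaled. This is why $\mathcal D$ need not be bounded.

## 5 Theoretical Analysis

### 5.1 Gaps and Free Information

**Theorem 5.1 (Cost–information trade-off).** We have $\nu\le3$, and the following hold.

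(a) The greedy policy satisfies $q/2\le I_0\le119/120$.

(b) The probe policy satisfies $c_*\le\nu$ and $I_*\ge1/10$.

(c) Every kernel $p$ satisfies $I_u(p)\le768\,J(c_u(p))$ for every unit vector $u$.

In particular $I_0\asymp q$. The gap is a statistic of the arms along $u$ alone, yet it determines how much greedy play reveals about all the other directions.

### 5.2 Upper and Lower Bounds

**Theorem 5.2 (Upper bound).** On every aligned task, Algorithm 1 satisfies
$$\frac{\mathrm{Reg}}r\le\gamma n+\frac1\eta\int_\gamma^{2\varepsilon^2}\frac{dc}{J(c)}+65\,\eta dn .$$

For an integer $1\le K\le n/2$, put $\tau=\lfloor n/(2K)\rfloor$ and $\xi_j=\frac\varepsilon2\,10^{-4(j-1)}$, and define
$$V_K=\sum_{j=1}^K\min\Bigl\{\tau\xi_j^2,\ \sqrt{D\tau\xi_j^2/J(\xi_j^2)}\Bigr\}.$$

**Theorem 5.3 (Lower bound).** There is a distribution over aligned tasks under which every learner has expected regret $\gtrsim r\max_KV_K$.

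The two bounds match. Define
$$\omega=\max\{\nu q,\sqrt{\nu d/n}\},\qquad H=\varepsilon^2+\nu\log\Bigl(1+\frac{\varepsilon^2}{\omega}\Bigr),\qquad \Lambda(\varepsilon)=r\min\{n\varepsilon^2,\sqrt{dnH}\}.$$

**Theorem 5.4 (Minimax transfer regret).** For every $\mathcal D$ as in Section 3.2, all $d,k,n\ge2$ and all $\varepsilon\in(0,2]$,
$$\mathcal R(\varepsilon)\asymp\Lambda(\varepsilon).$$
If $\nu\asymp1$, this reads
$$\mathcal R(\varepsilon)\asymp r\sqrt{dn\,\log\bigl(1+\min\{\varepsilon^2/q,\ \varepsilon^4n/d\}\bigr)}.\tag{5}$$

At long horizons, (5) changes form at $\varepsilon^2\asymp q$. Below this threshold, regret is proportional to $\varepsilon$. Above it, the prior enters only through a logarithm. For $\varepsilon^2\ge\sqrt q$, the prior saves at most a universal constant factor.

### 5.3 Regret across Tasks

**Corollary 5.5 (Sequences of tasks).** Consider $m$ tasks fixed in advance, with directions $v_1,\dots,v_m$.

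(a) Suppose the learner knows $h$ and radii $\varepsilon_s$ with $\|v_s-h\|\le\varepsilon_s$. The minimax total regret is $\asymp\sum_s\Lambda(\varepsilon_s)$. This remains true if the loss vectors of completed tasks are revealed.

(b) Suppose $\mathcal D$ is bounded, no prior is given, and the learner knows only that $\langle v_s,v_{s'}\rangle\ge1-\varepsilon^2/2$ for all $s,s'$. For all sufficiently large $m$, the minimax total regret is $\asymp m\Lambda(\varepsilon)$.

## 6 Examples

### 6.1 Gaussian Arms

**Corollary 6.1.** If $\mathcal D$ is standard Gaussian, then $r\asymp\sqrt{\log k}$, $\nu\asymp1$ and $q\asymp1/\log k$. Hence
$$\mathcal R(\varepsilon)\asymp\sqrt{dn\log k\,\log\bigl(1+\min\{\varepsilon^2\log k,\ \varepsilon^4n/d\}\bigr)}.$$

Corollary A.9 of [1] bounds the Gaussian transfer complexity by $\log k-\frac12r^2\langle h,v\rangle_+^2$, without deriving a regret bound. Since $r^2\le2\log k$, that expression is $\gtrsim\varepsilon^2\log k$ when $\|h-v\|=\varepsilon$. After regret is divided by the loss scale $r$, the true long-horizon complexity is $\log(1+\varepsilon^2\log k)$.

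### 6.2 Spherical Arms

**Corollary 6.2.** Put $k_d=D(k^{2/D}-1)$. If $\mathcal D$ is uniform on the unit sphere, then $r^2\asymp\min\{1,(\log k)/d\}$, $\nu\asymp1$ and $q\asymp1/k_d$. Hence
$$\mathcal R(\varepsilon)\asymp\sqrt{n\min\{d,\log k\}\,\log\bigl(1+\min\{\varepsilon^2k_d,\ \varepsilon^4n/d\}\bigr)}.$$
Up to a universal constant, the sphere maximizes $\mathcal R(\varepsilon)/r$ over all distributions of Section 3.2.

*Table 1. Orders of magnitude for $n\ge d/(q\varepsilon^2)$.*

| Distribution | $1/q$ | Minimax regret |
|---|---|---|
| Gaussian | $\log k$ | $\sqrt{dn\log k\,\log(1+\varepsilon^2\log k)}$ |
| Sphere, $\log k\le d$ | $\log k$ | $\sqrt{n\log k\,\log(1+\varepsilon^2\log k)}$ |
| Sphere, $\log k\ge d$ | $dk^{2/(d-1)}$ | $\sqrt{dn\log(1+\varepsilon^2dk^{2/(d-1)})}$ |
| Circle | $k^2$ | $\sqrt{n\log(1+\varepsilon^2k^2)}$ |

### 6.3 Comparison with Meta-LinEXP3

**Corollary 6.3.** Let $\mathcal D$ be uniform on the unit circle, and let $k\varepsilon\ge2$ and $n\ge Ck^2/\varepsilon^2$ for a large universal $C$. With $\mu=\varepsilon^{-2}$, the bound (3) holds with $\Gamma=3+\log(k\varepsilon)$, and it is minimax optimal up to a universal constant.

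In other regimes the guarantees of [1] can be improved. On the sphere with $\log k\le d$ and no prior, (3) gives $\sqrt{dn\log k}$, while the rate in Table 1 does not depend on $d$.

They can also be improved for very accurate priors. Fix $k$ and a bounded $\mathcal D$, and let constants depend on both. The density of $y_a$ is bounded below near $0$, so $\mathbb P(M-M'\le z)$ is at least of order $z$ for small $z$. Thus $\mathbb Ee^{-\mu(M-M')}$ is at least of order $1/(1+\mu)$, and Theorem 5.7 of [1] gives at best $\sqrt{n\varepsilon}$. Since $\varepsilon^2\le H\le\varepsilon^2(1+1/q)$, the minimax rate is $\min\{n\varepsilon^2,\varepsilon\sqrt n\}$.

## 7 Conclusion

For rotation-invariant i.i.d. arms, three numbers determine the value of a prior direction: the mean and the median of the best value, and the mean relative gap. The resulting formula is tight in every parameter.

A linear change of variables extends the results to centered elliptical distributions, with losses and angles measured in the whitened geometry. We do not treat nonzero context means or other asymmetric distributions. The algorithm needs to know $\mathcal D$ and $\varepsilon$, and the constants are not optimized.

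## Appendix A. Proofs of the Theoretical Results

We use one elementary fact twice. Let $e$ be uniform on the unit sphere of a $j$-dimensional space, and let $z\ne0$ lie in that space. Then
$$\mathbb P\bigl(\langle z,e\rangle\ge\|z\|/\sqrt{2j}\bigr)\ge1/24.\tag{6}$$
Indeed, $j\langle z,e\rangle^2/\|z\|^2$ has mean $1$ and second moment at most $3$. The Paley–Zygmund inequality and symmetry give (6).

### A.1 The Cost–Information Trade-off

**Proof of Theorem 5.1.** For $z>0$ let $p(z)=\mathbb P(y_1>z)\le\frac12$. Then $\mathbb P(M<-z)\le p(z)^2$, while $\mathbb P(M>z)\ge2p(z)-p(z)^2\ge3p(z)^2$. Integrating over $z$ gives $r\ge\frac23\mathbb EM_+\ge M_0/3$. Hence $\nu\le3$.

*Part (a).* The value $y$ of a uniform unit vector has density proportional to $(1-y^2)^{D/2-1}$, and its information is
$$\iota=\frac{1-y^2}{1+(D-1)y^2}.\tag{7}$$
Integration by parts gives $\mathbb E[(1-y^2)g'(y)]=D\,\mathbb E[yg(y)]$ for Lipschitz $g$. For $t\ge0$, take
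$$g(y)=\int_t^{\max\{y,t\}}\frac{dz}{1+(D-1)z^2}\ \ge\ \frac{(y-t)_+}{1+(D-1)y^2}.$$
Since $1-\iota=Dy^2/(1+(D-1)y^2)$, we obtain
$$\mathbb E[\iota\mathbf 1\{y>t\}]\ge\mathbb E[(1-\iota)(1-t/y)\mathbf 1\{y>t\}].$$
It follows that $2\,\mathbb E[\iota\mathbf 1\{y>t\}]\ge\mathbb E[(1-t/y)\mathbf 1\{y>t\}]$.

Apply this to the direction of arm $a$, conditionally on $\|b_a\|$ and on the other arms, with $t=(\max_{a'\ne a}y_{a'})_+/\|b_a\|$. The event $y>t$ says that arm $a$ is best and $M>0$. On that event, $1-t/y=\min\{1,(M-M')/M\}$. Summing over $a$ gives $2I_0\ge q$.

For the upper bound, let $b^*$ be the longest arm, with ties broken by index. Its direction is uniform. By (6), its value is at least $\|b^*\|/\sqrt{2d}$ with probability at least $1/24$. On this event the greedy arm $b$ has $D\|b^\parallel\|^2\ge\|b\|^2/4$, so $\iota_u(b)\le4/5$. Thus $1-I_0\ge1/120$.

*Part (b).* Let $p_0=p(M_0)$. Then $(1-p_0)^k=\frac12$, so $p_0\le1-2^{-1/2}$ and
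$$\mathbb P(E_*)=(1-2p_0)(1-p_0)^{k-1}\in[\tfrac15,\tfrac12].$$
On $E_*$ we have $M-y_1\le2M_0$. Therefore $c_*\le M_0/r=\nu$.

The function (7) is convex in $y^2$ and equals $\frac12$ at $y^2=1/d$. Jensen's inequality gives $\mathbb E[\iota_u(b_1)\mid\|b_1\|]\ge\frac12$. Given $\|b_1\|$, both $\iota_u(b_1)$ and $\mathbf 1\{|y_1|\le M_0\}$ are nonincreasing functions of $y_1^2$, so their covariance is nonnegative. The other arms are independent of $b_1$. Hence $I_*\ge\mathbb P(E_*)/2\ge1/10$.

*Part (c).* We first show that a small gap forces $M$ to concentrate. Let $\phi(z)=\min\{z_+/M_0,2\}$. Because the arms are independent,
$$\mathbb P(M'\le z<M)=kp(z)(1-p(z))^{k-1}\ge\mathbb P(M>z)\,\mathbb P(M\le z).$$
Since $M_0$ is the median of $M$,
$$\begin{aligned}\mathbb E|\phi(M)-1|&=\frac1{M_0}\int_0^{2M_0}\min\{\mathbb P(M>z),\mathbb P(M\le z)\}\,dz\\&\le\frac2{M_0}\int_0^{2M_0}\mathbb P(M'\le z<M)\,dz=2\,\mathbb E[\phi(M)-\phi(M')]\le4q.\end{aligned}\tag{8}$$
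The last step uses $\phi\le2$ and the inequality $\phi(M')\ge\phi(M)M'_+/M$ for $M>0$, which follows from concavity of $\phi$ on $[0,\infty)$.

Next we show that an informative arm of high value produces an unusually high value in a nearby direction. For $w\in(0,1]$, let $E_w$ be the event that some arm $a$ satisfies
$$\iota_u(b_a)\ge w\quad\text{and}\quad y_a\ge(1-w/20)M_0 .$$
Such an arm has $\|b_a^\perp\|^2\ge wDy_a^2$. Draw $e$ uniformly from the unit sphere of $u^\perp$, independently of the arms. Put $s=\sqrt{w/2}$ and $u'=(u+se)/\sqrt{1+s^2}$.

Given arms in $E_w$, (6) shows that $-\langle b_a,e\rangle\ge sy_a$ with probability at least $1/24$. In that case
$$-\langle b_a,u'\rangle\ge y_a\sqrt{1+w/2}\ge M_0(1-w/20)(1+w/5)\ge M_0(1+w/8).$$
By rotation invariance, the best value in direction $u'$ has the law of $M$. Therefore
$$\mathbb P(E_w)\le24\,\mathbb P\bigl(\phi(M)-1\ge w/8\bigr).$$

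Let $A$ be the arm selected by $p$. If $\iota_u(b_A)\ge w$, then either $E_w$ occurs or $1-\phi(y_A)>w/20$. Integrating over $w\in(0,1]$ gives
$$I_u(p)\le192\,\mathbb E(\phi(M)-1)_++20\,\mathbb E(1-\phi(y_A))_+ .$$
Finally, $(1-\phi(y_A))_+\le(1-\phi(M))_++(M-y_A)/M_0$ and $\mathbb E[M-y_A]=rc_u(p)$. With (8), this yields $I_u(p)\le768q+20c_u(p)/\nu$. Since also $I_u(p)\le1$, part (c) follows. ∎

### A.2 The Upper Bound

**Lemma A.1.** The kernel $p$ of Section 4.2 has $x(p)=(1-c)u$. For $\|\theta\|\le1$, the estimator (4) satisfies $\mathbb E\hat\theta=\theta$ and $\mathbb E\|\hat\theta\|^2\le130d/J(c)$.

**Proof.** The kernel depends on the arms only through their values. Given $b^\parallel$ and $\|b^\perp\|$, the direction of $b^\perp$ is therefore uniform in $u^\perp$. So $x(p)$ is parallel to $u$, and it equals $(1-c)u$ because the cost is $c$.

Write $\mathbb E'$ for this conditional expectation, and let $N=D\|b^\parallel\|^2+\|b^\perp\|^2$. Then
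$$\mathbb E'[\ell b^\parallel]=\|b^\parallel\|^2\theta^\parallel,\qquad \mathbb E'[\ell b^\perp]=\frac{\|b^\perp\|^2}{D}\theta^\perp,\qquad \mathbb E'[\ell^2]\le\frac ND .$$
Also $\mathbb E[\|b^\perp\|^2/N]=I$ and $\mathbb E[D\|b^\parallel\|^2/N]=1-I$. Substituting into (4) gives
$$\mathbb E\hat\theta=\theta,\qquad \mathbb E\|\hat\theta\|^2\le\frac1{1-I}+\frac DI .$$
By Theorem 5.1, $I\ge\frac1{20}\min\{1,c/\nu\}+q/4\ge J(c)/20$ and $1-I\ge1/240$. The claim follows from $240+20D\le130d$. ∎

**Proof of Theorem 5.2.** Write $\Psi(x)=F(\|x\|^2)$, where $F'(z)=1/J(1-z)$ is continuous and nondecreasing. Convexity of $F$ gives, for all $x,x'$ in the unit ball,
$$B_\Psi(x',x)\ge F'(\|x\|^2)\bigl(\|x'\|^2-\|x\|^2-2\langle x,x'-x\rangle\bigr)=F'(\|x\|^2)\,\|x'-x\|^2 .$$
Since $1-\|x_t\|^2\le2c_t$, we get $B_\Psi(x',x_t)\ge\|x'-x_t\|^2/(2J(c_t))$.

The point $x^*=(1-\gamma)v$ lies in $\mathcal K$, because $\langle x^*,h\rangle\ge1-\gamma-\varepsilon^2/2$. The optimality condition for $x_{t+1}$ gives
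$$\eta\langle x^*-x_t,\hat\theta_t\rangle\le B_\Psi(x^*,x_t)-B_\Psi(x^*,x_{t+1})+\eta\langle x_{t+1}-x_t,\hat\theta_t\rangle-B_\Psi(x_{t+1},x_t).$$
The last two terms total at most $\eta^2J(c_t)\|\hat\theta_t\|^2/2$. By Lemma A.1, this has expectation at most $65\eta^2d$.

As $x_1$ minimizes $\Psi$ on $\mathcal K$,
$$B_\Psi(x^*,x_1)\le\Psi(x^*)-\Psi(x_1)\le\int_\gamma^{2\varepsilon^2}\frac{dc}{J(c)}.$$
Sum over $t$ and use unbiasedness and (2). Replacing $x^*$ by $v$ adds at most $\gamma n$. ∎

### A.3 The Lower Bound

Let $f(z)=\cos^2(\pi z/2)\mathbf 1\{|z|\le1\}$. This is a $C^1$ density with mean zero and Fisher information $\int f'^2/f=\pi^2$. All variables named $\zeta$ below are independent with density $f$.

A *block* has a length $\tau$, a unit vector $u$, and parameters $\xi\in(0,1]$ and $\rho,\sigma>0$. Choose an orthonormal basis $e_1,\dots,e_D$ of $u^\perp$, measurably in $u$, and set
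$$\vartheta=\frac\xi{\sqrt D}\sum_{i=1}^D\zeta_ie_i,\qquad Z_t=\sigma\Bigl(\zeta_{t,0}u+\frac1{\sqrt D}\sum_{i=1}^D\zeta_{t,i}e_i\Bigr),\qquad \theta_t=\rho(u+\vartheta)+Z_t .$$
The *output direction* of the block is $u^+=(u+\vartheta)/\|u+\vartheta\|$. Note that $\|Z_t\|\le\sqrt2\sigma$, $\|u^+-u\|\le\|\vartheta\|\le\xi$ and $1\le\|u+\vartheta\|\le\sqrt2$.

**Lemma A.2.** If $\tau\rho^2\xi^2J(\xi^2)\le\sigma^2D$, then every learner satisfies
$$\bar c:=\frac1\tau\sum_{t=1}^\tau\mathbb E[1-\langle x_t,u^+\rangle]\ge10^{-6}\xi^2 .$$

**Proof.** We may assume $\bar c\le\xi^2$.

*Step 1: the learner collects little information.* For $\|x\|\le1$ and any unit vector $u$,
$$1-\langle x,u\rangle=\tfrac12\|x-u\|^2+\tfrac12(1-\|x\|^2).\tag{9}$$
Hence $1-\langle x_t,u\rangle\le2(1-\langle x_t,u^+\rangle)+\xi^2$, and the average of $\mathbb Ec_u(p_t)$ is at most $3\xi^2$. Theorem 5.1(c) and concavity of $J$ give
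$$\sum_t\mathbb EI_u(p_t)\le2304\,\tau J(\xi^2).\tag{10}$$

*Step 2: the van Trees inequality.* For $b\ne0$, the noise $\langle b,Z_t\rangle$ has the form $\sum_iw_i\zeta_{t,i}$ with $\|w\|^2=\sigma^2(\|b^\parallel\|^2+\|b^\perp\|^2/D)$. Its density $f_b$ is $C^1$ with compact support. By integration by parts, its score is the conditional expectation of $\|w\|^{-2}\sum_iw_i(f'/f)(\zeta_{t,i})$ given the sum. So its Fisher information is at most $\pi^2/\|w\|^2$, as in Stam's inequality [20].

Let $b_t$ be the selected context and let $\lambda$ be the density of $\vartheta$ on $u^\perp$. The joint density of $\vartheta$ and the learner's transcript is
$$\lambda(\vartheta)\prod_{t=1}^\tau f_{b_t}\bigl(\ell_t-\rho\langle b_t,u+\vartheta\rangle\bigr).$$
The reference measure on transcripts consists of the context law, the learner's randomization and Lebesgue measure for each $\ell_t$. It does not depend on $\vartheta$.

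The density is $C^1$ and compactly supported in $\vartheta$. Let $S$ be its logarithmic gradient in $\vartheta$. For every bounded estimator $\hat\vartheta$, integration by parts gives $\mathbb E\langle\hat\vartheta-\vartheta,S\rangle=D$. Moreover, $S$ is the prior score plus $\tau$ martingale differences, so
$$\mathbb E\|S\|^2\le\frac{\pi^2D^2}{\xi^2}+\frac{\pi^2D\rho^2}{\sigma^2}\sum_t\mathbb EI_u(p_t)\le\frac{2305\,\pi^2D^2}{\xi^2}.$$
The second inequality uses (10) and the hypothesis. By Cauchy–Schwarz,
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\xi^2/(2305\pi^2).\tag{11}$$

*Step 3: good play yields a good estimator.* Let $s=\max\{\langle x_t,u\rangle,\frac12\}$ and $\hat\vartheta=x_t^\perp/s$. Put $s'=\langle u^+,u\rangle\ge\frac12$, so that $(u^+)^\perp=s'\vartheta$. Then
$$\|\hat\vartheta-\vartheta\|\le2\bigl(\|(x_t-u^+)^\perp\|+|s-s'|\bigr)\le2\sqrt2\,\|x_t-u^+\| .$$
By (9), $\|\hat\vartheta-\vartheta\|^2\le16(1-\langle x_t,u^+\rangle)$. Apply (11) for each $t$ and note that $16\cdot2305\pi^2<10^6$. ∎

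**Proof of Theorem 5.3.** Let $K$ maximize $V_K$. Put $\sigma=\delta\min\{1,\varepsilon\sqrt n\}$, where $\delta\le\frac14$ is a universal constant chosen below.

*Construction.* Start from $u_0=h$ and play $K$ blocks of length $\tau$. Block $j$ starts from $u_{j-1}$, has output direction $u_j$, and uses the parameters $\xi_j$, $\sigma$ and
$$\rho_j=\min\Bigl\{\tfrac14,\ \sigma\sqrt{D/(\tau\xi_j^2J(\xi_j^2))}\Bigr\}.$$
Let $W$ be the sum of all the noise vectors $Z_t$. In each of the remaining $n'=n-K\tau\ge n/2$ rounds, use
$$\theta_t=\tfrac12u_K-W/n' .$$
The whole sequence is drawn before play. Since $\|W\|/n'\le\sqrt2/4$, every loss vector has norm at most $1$.

*The task is always aligned.* The last rounds cancel the noise, so $\sum_t\theta_t$ is a positive combination of $u_1,\dots,u_K$. Each $u_j$ is within $\varepsilon'=\sum_i\xi_i<\min\{\varepsilon,\sqrt2\}$ of $h$. The set $\{z\ne0:\langle z,h\rangle\ge(1-\varepsilon'^2/2)\|z\|\}$ is closed under positive combinations, so it contains $\sum_t\theta_t$.

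*Regret in the blocks.* We bound (2) from below with the comparator $u_K$. Given all the directions and the history before round $t$, the vector $Z_t$ has mean zero. Also $\|u_K-u_j\|\le2\cdot10^{-4}\xi_j$. For $t$ in block $j$, it follows that
$$\mathbb E\langle u_K-x_t,\theta_t\rangle\ge\rho_j\,\mathbb E[1-\langle x_t,u_j\rangle]-3\cdot10^{-8}\rho_j\xi_j^2 .$$
Apply Lemma A.2 conditionally on everything in the earlier blocks. Block $j$ then contributes at least $\frac12 10^{-6}\tau\rho_j\xi_j^2$.

The quantity $\tau\rho_j\xi_j^2$ is at least $\delta$ times the $j$th term of $V_K$. This is immediate if $\varepsilon\sqrt n\ge1$. Otherwise it follows from
$$\sigma\sqrt{D\tau\xi_j^2/J(\xi_j^2)}\ge\delta\varepsilon\sqrt{n\tau}\,\xi_j\ge\delta\tau\xi_j^2 .$$

*Regret in the last rounds.* Here $\langle u_K,\theta_t\rangle\ge\frac18$, and the component of $\theta_t$ orthogonal to $u_K$ has norm at most $\|W\|/n'$. Hence
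$$\langle u_K-x_t,\theta_t\rangle\ge\langle u_K,\theta_t\rangle-\|\theta_t\|\ge-4\|W\|^2/n'^2 .$$
Since $\mathbb E\|W\|^2\le2\sigma^2K\tau\le2\sigma^2n'$, these rounds contribute at least $-8\sigma^2$.

*Conclusion.* Altogether,
$$\mathbb E\,\mathrm{Reg}/r\ge\tfrac12 10^{-6}\delta V_K-8\delta^2\min\{1,n\varepsilon^2\}.$$
Now $V_K\ge V_1\gtrsim\min\{n\varepsilon^2,\varepsilon\sqrt n\}\ge\min\{1,n\varepsilon^2\}$. A small universal $\delta$ therefore makes the right side $\gtrsim V_K$. ∎

### A.4 The Minimax Rate

**Proof of Theorem 5.4.** Write $X=\varepsilon^2/\omega$.

*Upper bound.* Always playing $\pi_h$ has regret at most $rn\varepsilon^2/2$. It remains to achieve $O(r\sqrt{dnH})$. Since $1/J(c)\le1+\nu/(\nu q+c)$, the integral in Theorem 5.2 is at most $2H$ whenever $\nu q+\gamma\ge\omega$. Taking $\eta=\sqrt{H/(dn)}$ then gives $\mathrm{Reg}/r\lesssim\gamma n+\sqrt{dnH}$. There are three cases.

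- If $\omega=\nu q$, take $\gamma=0$.
- If $\omega=\sqrt{\nu d/n}$ and $X\ge4$, take $\gamma=\omega$. Then $H\ge\nu$, so $\gamma n=\sqrt{\nu dn}\le\sqrt{dnH}$.
- If $\omega=\sqrt{\nu d/n}$ and $X<4$, then $H\ge\nu X/3$. So $dnH\ge n^2\omega\varepsilon^2/3\ge n^2\varepsilon^4/12$, and $\pi_h$ suffices.

*Lower bound.* By Theorem 5.3, it suffices to show $\max_KV_K\gtrsim\min\{n\varepsilon^2,\sqrt{dnH}\}$. We have
$$V_1\gtrsim\min\Bigl\{n\varepsilon^2,\sqrt{dn\,\varepsilon^2/J(\varepsilon^2)}\Bigr\},\qquad \frac{\varepsilon^2}{J(\varepsilon^2)}\ge\max\Bigl\{\varepsilon^2,\frac{\nu X}{1+X}\Bigr\}.$$
This proves the claim if $\nu\log(1+X)\le\varepsilon^2$, or if $X$ is at most a universal constant $X_0$.

Otherwise $H\le2\nu\log(1+X)$ and $X>X_0$. Let $K$ be the number of indices $j$ with $\xi_j^2\ge\varepsilon^2/\sqrt X$, so that $K\asymp\log X$. In this case
$$X\le\varepsilon^2\sqrt{n/(\nu d)}\le\log(1+X)\sqrt{\nu n/d}\le\log(1+X)\sqrt{3n/2}.$$
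For large $X_0$ we therefore have $n\ge2K$ and $X\ge4K$. In particular $\tau\ge n/(4K)$.

Each $j\le K$ satisfies $\xi_j^2\ge\omega\sqrt X\ge\nu q$. Hence
$$\xi_j^2/J(\xi_j^2)\ge\nu/2,\qquad \tau\xi_j^2\ge\sqrt{\nu d\tau}\,\sqrt{X\tau/n}\ge\sqrt{\nu d\tau}.$$
Thus $V_K\gtrsim K\sqrt{\nu d\tau}\gtrsim\sqrt{\nu dnK}\gtrsim\sqrt{dnH}$.

*Formula (5).* Let $\nu\asymp1$ and $T=\varepsilon^2\sqrt{n/d}$. Then $\Lambda^2=r^2dn\min\{T^2,H\}$ and $X\asymp\min\{\varepsilon^2/q,T\}$. If $T<1$, then $H\asymp\varepsilon^2+X$, and $q\le1$ gives $\min\{T^2,H\}\asymp\min\{T^2,\varepsilon^2/q\}$. If $T\ge1$, then $X\gtrsim\varepsilon^2$ and $\log(1+T)\asymp\log(1+T^2)$. Hence $H\asymp\log(1+\min\{\varepsilon^2/q,T^2\})\le T^2$. Both cases give (5). ∎

**Proof of Corollary 5.5.** For the upper bound in (a), treat each task separately. For the lower bound, draw the tasks independently from the distributions of Theorem 5.3. Everything observed before task $s$ is then independent of that task and acts as internal randomness.

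For (b), note that $\Lambda(\varepsilon/2)\ge\Lambda(\varepsilon)/4$. Part (a) with radii $\varepsilon/2$ gives the lower bound. For the upper bound, take an $\varepsilon$-net of the sphere with $N\le(1+2/\varepsilon)^d$ points. One of them is within $\min\{2\varepsilon,2\}$ of every $v_s$. Associate with each net point the learner of Theorem 5.4 for that accuracy, and choose one learner per task by Exp3 [21].

If $\|b\|\le L$, task losses lie in $[-nL,nL]$. The losses of all the learners can be sampled in advance, independently of Exp3. Exp3 therefore adds $O(nL\sqrt{mN\log N})=o(m)$ to the regret of the best net point. ∎

### A.5 The Examples

We use $q\asymp I_0$ from Theorem 5.1. Let $G$ be the maximum of $k$ independent standard normal variables. Its mean and median are $\asymp\sqrt{\log k}$, and $\operatorname{Var}G\le1$. Chebyshev's inequality gives
$$\mathbb E\frac1{1+G_+^2}\le\mathbb P(G<\mathbb EG/2)+\frac4{(\mathbb EG)^2}\lesssim\frac1{\log k}.\tag{12}$$

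**Proof of Corollary 6.1.** Here $M$ has the law of $G$, which gives $r$ and $\nu$. Also $I_0=\mathbb E[Q/(M^2+Q)]$, where $Q\sim\chi_D^2/D$ is independent of $M$. Jensen's inequality in $Q$ and (12) give $I_0\lesssim1/\log k$. Paley–Zygmund gives $\mathbb P(Q\ge\frac12)\ge\frac1{12}$, so
$$I_0\ge\frac1{12(1+2\,\mathbb EM^2)}\gtrsim\frac1{\log k}.$$
Now apply (5). ∎

**Proof of Corollary 6.2.** For uniform unit arms, put $U_a=-\frac D2\log(1-(y_a)_+^2)$ and $U=\max_aU_a$. By (7), when $M>0$ the greedy arm has information $\psi(U)$, where
$$\psi(z)=\frac1{1+D(e^{2z/D}-1)}.$$
When $M\le0$, its information is at most $1=\psi(U)$.

Given $y_a>0$, the density of $U_a$ is proportional to $e^{-z}/y(z)$, where $y(z)=\sqrt{1-e^{-2z/D}}$. The function $y(z)$ increases and $y(z)/\sqrt z$ decreases. Comparing likelihood ratios, this conditional law lies stochastically between $\chi_1^2/2$ and a standard exponential. In particular, $U$ stochastically dominates $G_+^2/2$.

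*The values of $r$ and $\nu$.* The median of $U$ is $\gtrsim\log k$, so $M_0^2\gtrsim\min\{1,(\log k)/d\}$. The sub-Gaussian maximal inequality gives $r^2\le\min\{1,2(\log k)/d\}$. Together with $M_0\le3r$, this proves both claims.

*Lower bound on $q$.* The exponential comparison gives
$$\mathbb P(0<U\le\log k)\ge\Bigl(1-\frac1{2k}\Bigr)^k-2^{-k}\ge\frac14 .$$
Since $k_d\ge2\log k\ge1$, we get $I_0\ge\psi(\log k)/4\ge1/(8k_d)$.

*Upper bound on $q$.* If $\log k\le D$, then $k_d\asymp\log k$. The inequality $\psi(z)\le1/(1+2z)$ and (12) give $I_0\lesssim1/k_d$.

Suppose $\log k>D$. From $1\le1/y(z)\le1+\sqrt{D/(2z)}$ we get $\mathbb P(U_a>z)\ge e^{-z}/(6\sqrt D)$ for $z\ge0$. So $e^{-U}$ is stochastically dominated by an exponential variable with mean $6\sqrt D/k$. Therefore
$$I_0\le\mathbb P(U\le D/2)+\frac2D\,\mathbb Ee^{-2U/D}\lesssim\exp\Bigl(-\frac{\sqrt k}{6\sqrt{\log k}}\Bigr)+\frac{k^{-2/D}}D\lesssim\frac1{k_d},$$
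where the last step uses $k_d\le k^3$. Formula (5) now gives the rate.

*Extremality.* For a general $\mathcal D$, the directions of the arms are i.i.d. uniform. When $M>0$, the cosine between the greedy arm and $-u$ is positive and at most the largest such cosine. The lower bound above therefore gives $q\gtrsim1/k_d$ for every $\mathcal D$. Also $\nu\le3$. The quantity $H$ is nonincreasing in $q$ and nondecreasing in $\nu$, and it changes by at most a constant factor when either does. So the sphere maximizes $\Lambda/r$ up to a constant. ∎

**Proof of Corollary 6.3.** The smallest angle between an arm and $-v$ is $\pi$ times the minimum of $k$ uniform variables on $[0,1]$. Hence $1-r\le\pi^2/k^2$. The inequality $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$ gives $\mathbb Ee^{-\mu\langle b,h\rangle}\le e^\mu/\sqrt\mu$.

By Jensen's inequality, the transfer complexity at $\mu=\varepsilon^{-2}$ is at most
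$$\mu\bigl(1-r\langle v,h\rangle\bigr)+\log\frac k{\sqrt\mu}\le\frac{\pi^2}{k^2\varepsilon^2}+\frac12+\log(k\varepsilon)\le3+\log(k\varepsilon).$$
The assumed horizon is long enough for (3), which gives regret $O(\sqrt{n\log(k\varepsilon)})$. Corollary 6.2 with $k_d=k^2-1$ gives the matching lower bound. ∎
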